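# A Short Proof that AnonMAO Is Efficient on Clique-Trees with Few Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counting the DAGs in a Markov equivalence class reduces to counting the moral acyclic orientations of connected chordal graphs. Ganian, Hamm and Talvitie (2020) introduced the algorithm AnonMAO for this task. They proved that it runs in polynomial time whenever the graph has a clique-tree with polynomially many subtrees.

We give a short, self-contained proof of their theorem. It rests on one invariant: every non-trivial subinstance is a connected component of the common neighbourhood of a clique. For an $n$-vertex graph whose clique-tree has $\rho$ subtrees, the proof also lowers the bound on the number of stored subinstances from $\rho^2 n$ to $\rho n$.

## 1 Introduction

Two directed acyclic graphs (DAGs) are *Markov equivalent* if they express the same conditional independencies. The size of an equivalence class therefore measures how much of a causal structure is left open by observational data. Computing this size reduces to #MAO, the problem of counting the moral acyclic orientations of a connected chordal graph (Andersson, Madigan, and Perlman 1997; Gillispie and Perlman 2002).

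The algorithm AnonMAO of Ganian, Hamm and Talvitie (2020) solves #MAO by a memoised recursion that disregards the names of dominating vertices. Its worst-case running time is exponential. Their main theorem (Theorem 11 there) states that it is polynomial on graphs having a clique-tree with polynomially many subtrees. This note gives a simpler proof of that theorem.

**Related Work.** The underlying recursion, RootPicking, is due to He, Jia and Yu (2015). He and Yu (2016) treated dominating vertices separately, and Talvitie and Koivisto (2019) and Ghassami et al. (2019) added memoisation.

The original analysis of AnonMAO follows the recursion inside a clique-tree. It introduces *sub-blocks*, their *bodies* and a property called *propagation identicality*. It tracks the roots picked so far and then exchanges them for canonical ones. This takes six lemmas, four of which are given with proof sketches. There is also a journal version (Ganian, Hamm, and Talvitie 2022), whose full text we have not seen; our comparisons refer to the conference paper.

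Wienöbst, Bannach and Liśkiewicz (2021; 2023) later solved #MAO in polynomial time on all chordal graphs. They use a different algorithm, Clique-Picking, so their result does not bound the running time of AnonMAO. Their analysis is nevertheless the closest precedent for our invariant. It describes the subproblems of Clique-Picking by *flowers*, which amount to components of the common neighbourhood of a minimal separator.

**Contribution.** We show that every subinstance of AnonMAO with at least two vertices is a component of the common neighbourhood of a clique. This statement mentions neither the clique-tree nor the history of the recursion, and it has a one-step inductive proof. The clique-tree enters only in the final count: the bags containing a clique form a subtree, and each subtree accounts for at most $n$ table entries. The running-time proof uses only the definitions, and no result of the papers above.

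## 2 Preliminaries

**Graphs and Orientations.** Graphs are finite and simple. We write $u - v$ for an undirected edge and $u \to v$ for a directed one, in which case $u$ is a *parent* of $v$. Adjacency disregards directions. The set $N[v]$ consists of $v$ and its neighbours, and $v$ is *dominating* if $N[v]$ is the whole vertex set. A *clique* is a possibly empty set of pairwise adjacent vertices.

A graph is *chordal* if it has no induced cycle on four or more vertices. Induced subgraphs of chordal graphs are chordal. We use chordality in the following standard form.

**Observation 1.** *In a chordal graph, let $a$ and $c$ be distinct neighbours of $b$. If some $a$-$c$-path has all its inner vertices outside $N[b]$, then $a$ and $c$ are adjacent.*

*Proof.* Otherwise a shortest such path forms, together with $b$, an induced cycle on at least four vertices. □

**Problem Statement.** A *moral acyclic orientation* (MAO) directs all edges of a graph so that there is no directed cycle and no induced subgraph $a \to b \leftarrow c$. The problem #MAO asks for the number of MAOs of an undirected connected chordal graph (UCCG) $G$. Throughout, $n = |V(G)|$.

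**Clique-Trees.** A *clique-tree* $(\mathcal T, \chi)$ of $G$ is a tree $\mathcal T$ with a *bag* $\chi(t) \subseteq V(G)$ at each node $t$, such that

- every bag is a clique, and every maximal clique is the bag of exactly one node; and
- for each vertex $v$, the nodes whose bags contain $v$ form a subtree, that is, a non-empty connected subgraph of $\mathcal T$.

In particular, a vertex set is a clique if and only if it lies in some bag.

## 3 The Algorithm: AnonMAO

We restate the algorithm of Ganian, Hamm and Talvitie (2020). If $D$ is the set of dominating vertices of a graph $H$, we call $(V(H) \setminus D, |D|)$ the *key* of $H$. AnonMAO starts with an empty table `Sol` and returns GetPartSol($G$). As any polynomial bound requires, the table is a dictionary that stores only the entries actually written.

```
Subroutine GetPartSol(H)
1  if H has one vertex then return 1
2  let (S,d) be the key of H
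3  if Sol[S,d] is undefined then
4      Sol[S,d] := 0
5      for each r in V(H) do
6          H' := H, with a - b replaced by a -> b
                 whenever dist_H(r,a) < dist_H(r,b)
7          while H' has an induced subgraph a -> b - c do
               replace b - c by b -> c
8          Sol[S,d] += product of GetPartSol(C) over the
               components C of H' minus its directed edges
9  return Sol[S,d]
```

We call $r$ the *root*, and the graphs passed to GetPartSol *subinstances*.

Correctness is known and is not used below. He, Jia and Yu (2015) showed that the number of MAOs of a UCCG $H$ is the sum, over all roots $r$, of the product of the numbers of MAOs of the components in Line 8. Subinstances with the same key are isomorphic, so they may share a table entry (Ganian, Hamm, and Talvitie 2020, Theorem 2).

## 4 Polynomially Tractable Instances of #MAO

We first describe the effect of picking one root, then deduce the invariant, and finally count keys.

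**Rooted Paths.** Fix a UCCG $H$ and a root $r$, and let $H'$ be the partially directed graph obtained after Line 7. Call a path of $H$ *rooted* if it is induced and starts at $r$.

The next lemma collects familiar facts. Parts (ii) and (iv) reflect that $H'$ is a rooted essential graph (He, Jia, and Yu 2015), and following forced orientations along induced paths is a standard device (see, e.g., Fang et al. 2021). We prove all parts directly.

**Lemma 2.** *The following hold in $H'$.*

*(i) If $u \to v$, then some rooted path ends with $u, v$.*

*(ii) The parents of any vertex form a clique.*

*(iii) Every edge of a rooted path is directed away from $r$.*

*(iv) The two ends of an undirected edge have the same parents.*

*Proof.* (i) We use induction on the order in which edges are directed. For an edge $a \to b$ from Line 6, take a shortest $r$-$a$-path and append $b$. This is a shortest path, so it is induced.

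Now let Line 7 create $b \to c$ from $a \to b - c$, and take a rooted path $r, \dots, a, b$. Its vertices before $a$ lie outside $N[b]$. None of them is adjacent to $c$, since Observation 1 would then make $a$ and $c$ adjacent. Hence $r, \dots, a, b, c$ is rooted.

(ii) Let $a$ and $c$ be distinct parents of $b$. By (i) there are rooted paths ending with $a, b$ and with $c, b$. Delete $b$ from both. Their union is connected through $r$ and meets $N[b]$ only in $a$ and $c$, so Observation 1 applies.

(iii) Line 6 directs the first edge away from $r$. Suppose that $a, b, c$ are consecutive on the path and $a \to b$. We cannot have $b - c$, as Line 7 has terminated, nor $c \to b$, by (ii). So $b \to c$.

(iv) Let $a \to b - c$. By symmetry it suffices to show $a \to c$. As Line 7 has terminated, $a$ is adjacent to $c$. Take a rooted path $r, \dots, a, b$, and let $x$ be its first vertex adjacent to $c$. If $x$ came before $a$, then $r, \dots, x, c, b$ would be rooted, and (iii) would give $c \to b$. So $x = a$. Then $r, \dots, a, c$ is rooted, and (iii) gives $a \to c$. □

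**Common Neighbourhoods.** For $P \subseteq V(G)$, let $\Gamma(P)$ be the set of vertices of $G$ adjacent to every vertex of $P$. Thus $\Gamma(P)$ is disjoint from $P$, and $\Gamma(\emptyset) = V(G)$.

**Lemma 3.** *Every subinstance with at least two vertices is a connected component of $G[\Gamma(P)]$ for some clique $P$ of $G$.*

*Proof.* For $G$ itself, take $P = \emptyset$. Suppose that $H$ is a component of $G[\Gamma(P)]$ for a clique $P$; in particular, $H$ is a UCCG. Let $C$ be a component with at least two vertices that arises in Line 8 from $H$ and a root $r$. All edges at $r$ are directed in $H'$, so $r \notin V(C)$.

By Lemma 2(iv) and (ii), all vertices of $C$ have the same set $Q$ of parents in $H'$, and $Q$ is a clique. Since $Q \subseteq V(H) \subseteq \Gamma(P)$, the set $P \cup Q$ is a clique too, and $V(C) \subseteq \Gamma(P \cup Q)$.

As $C$ is connected, it remains to show that every edge $vw$ of $G$ with $v \in V(C)$ and $w \in \Gamma(P \cup Q)$ belongs to $C$. This edge lies in $H$, because $H$ is a component of $G[\Gamma(P)]$.

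- We do not have $w \to v$, because $w \notin Q$.
- We do not have $v \to w$. Otherwise, as $v \neq r$, Lemma 2(i) gives a rooted path ending with three vertices $z, v, w$. Then $z \in Q$ by Lemma 2(iii), yet $z$ is not adjacent to $w$.

So $vw$ is undirected in $H'$ and belongs to $C$. □

**Counting Keys.** We can now prove the theorem of Ganian, Hamm and Talvitie, with a smaller bound on the table.

**Theorem 4.** *Let $G$ be an $n$-vertex UCCG that has a clique-tree with $\rho$ subtrees. Then* AnonMAO *writes at most $\rho n$ table entries and runs in time $\rho \cdot n^{O(1)}$. In particular, it runs in polynomial time whenever $\rho$ is polynomially bounded in $n$.*

*Proof.* Let $H$ be a subinstance with at least two vertices, and let $P$ be a clique given by Lemma 3. The nodes whose bags contain $P$ form a subtree $T_P$, since they are a non-empty intersection of subtrees (or all of $\mathcal T$, if $P = \emptyset$). Let $U$ be the union of these bags, and let $D$ be the set of dominating vertices of $G[U]$. Both sets are determined by the subtree $T_P$ alone.

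A vertex $v$ lies in $U$ exactly when $P \cup \{v\}$ is a clique, so $U = P \cup \Gamma(P)$. Hence $P \subseteq D$, and $H$ is a component of $G[U \setminus P]$. There are two cases.

- If $P = D$, then $H$ is one of the at most $|U \setminus D|$ components of $G[U \setminus D]$.
- If $P \neq D$, then any vertex of $D \setminus P$ makes $G[U \setminus P]$ connected, so $H = G[U \setminus P]$. The dominating vertices of $H$ are exactly those of $D \setminus P$. Its key is therefore $(U \setminus D, d)$ for one of the $|D|$ values $d = 1, \dots, |D|$.

Each subtree thus accounts for at most $|U \setminus D| + |D| \le n$ keys, which gives at most $\rho n$ keys in total.

Lines 4–8 are executed at most once per key. Each execution makes at most $n^2$ recursive calls and polynomially many other steps. The numbers involved have $O(n \log n)$ bits: by induction, the value for an $h$-vertex subinstance is a sum of $h$ products, each at most $(h-1)!$ because the root is a component by itself. The time bound follows. □

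A connected interval graph has a clique-tree that is a path on at most $n$ nodes (Fulkerson and Gross 1965), and such a path has at most $n^2$ subtrees. We recover the original corollary.

**Corollary 5.** *On connected interval graphs,* AnonMAO *writes at most $n^3$ table entries and runs in polynomial time.*

## 5 On Clique-Trees with Many Subtrees

The proof of Theorem 4 counts only subtrees of the form $T_P$. We may therefore replace $\rho$ by the number of distinct subtrees $T_P$, where $P$ ranges over the cliques of $G$. This extends the guarantee at no cost.

**Corollary 6.** AnonMAO *runs in polynomial time on UCCGs that*

*(a) have a clique-tree on at most $n$ nodes in which the bags containing any one vertex form a path; or*

*(b) have only cliques of size $O(\log n)$.*

*Proof.* In case (a), $T_P$ is a path for every non-empty clique $P$, and the tree contains at most $n^2$ paths. In case (b), we use that a chordal graph has at most $n$ maximal cliques (Fulkerson and Gross 1965). If each has size at most $k$, there are at most $2^k n$ choices of $P$. □

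## 6 Conclusion

The running-time theorem for AnonMAO follows from two facts. Non-trivial subinstances are components of common neighbourhoods of cliques, and the bags containing a clique form a subtree. The argument also shows what anonymisation achieves: exponentially many cliques $P$ may share one subtree, but together they produce at most $n$ keys. The algorithm is unchanged, so the exponential examples of Ganian, Hamm and Talvitie (2020) still apply to general chordal graphs.

## References

Andersson, S. A.; Madigan, D.; and Perlman, M. D. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25(2):505–541.

Fang, Z.; Liu, Y.; Geng, Z.; Zhu, S.; and He, Y. 2021. A local method for identifying causal relations under Markov equivalence. arXiv:2102.12685.

Fulkerson, D. R., and Gross, O. A. 1965. Incidence matrices and interval graphs. *Pacific J. Math.* 15(3):835–855.

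Ganian, R.; Hamm, T.; and Talvitie, T. 2020. An efficient algorithm for counting Markov equivalent DAGs. In *Proceedings of AAAI 2020*, 10136–10143.

Ganian, R.; Hamm, T.; and Talvitie, T. 2022. An efficient algorithm for counting Markov equivalent DAGs. *Artif. Intell.* 304:103648.

Ghassami, A.; Salehkaleybar, S.; Kiyavash, N.; and Zhang, K. 2019. Counting and sampling from Markov equivalent DAGs using clique trees. In *Proceedings of AAAI 2019*, 3664–3671.

Gillispie, S. B., and Perlman, M. D. 2002. The size distribution for Markov equivalence classes of acyclic digraph models. *Artif. Intell.* 141(1/2):137–155.

He, Y., and Yu, B. 2016. Formulas for counting the sizes of Markov equivalence classes of directed acyclic graphs. arXiv:1610.07921.

He, Y.; Jia, J.; and Yu, B. 2015. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *J. Mach. Learn. Res.* 16:2589–2609.

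Talvitie, T., and Koivisto, M. 2019. Counting and sampling Markov equivalent directed acyclic graphs. In *Proceedings of AAAI 2019*, 7984–7991.

Wienöbst, M.; Bannach, M.; and Liśkiewicz, M. 2021. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. In *Proceedings of AAAI 2021*. arXiv:2012.09679.

Wienöbst, M.; Bannach, M.; and Liśkiewicz, M. 2023. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *J. Mach. Learn. Res.* 24. arXiv:2205.02654.
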